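# Multinomial Sampling Is the Least Representative: A Stochastic van der Waerden Theorem for Clustered Sampling With and Without Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered sampling is known to represent each federated client better than multinomial (MD) sampling. We ask whether it also produces a better cohort, when clients belong to classes that the server cannot see and the clustering may be wrong. For classes of equal weight the answer is yes, in distribution. The number of represented classes and the smallest class weight are stochastically larger than under MD sampling, the largest class weight is stochastically smaller, and these guarantees hold jointly. One special case is van der Waerden's permanent inequality. The comparison remains true when clusters supply several clients without replacement and with unequal probabilities, by pivotal or conditional Poisson sampling. To obtain this, we prove Gurvits's conjectured sharp inner product inequality when one polynomial generates such a scheme and the other is any Lorentzian polynomial. We also show that the comparison cannot be realized by a coupling in the majorization order.

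## 1. Introduction

In each round of federated learning (FL), a server selects $m$ of $n$ clients and averages their updates. MD sampling makes $m$ independent draws from the vector $p$ of client weights. Fraboni et al. (2021) introduced *clustered sampling*, which draws once from each of $m$ distributions whose average is $p$. They proved that this can only lower the variance of a client's aggregation weight and raise its probability of being selected.

Both guarantees concern one client at a time. Their first experiment measures a property of the whole cohort: how many of ten equally frequent digits are present in a round. The server does not know which client holds which digit, so its clusters may cut across the digits in any way. This raises our question.

> *Can a badly chosen clustering make a representative cohort less likely than it is under MD sampling?*

Variances cannot settle this. With $m$ classes of equal weight, the probability that all of them appear is the permanent of a doubly stochastic matrix. Ruling out a bad clustering for this one event is exactly van der Waerden's conjecture, proved by Egorychev (1981) and Falikman (1981).

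We prove that MD sampling is the worst case for the entire distribution of class coverage, and for the joint bounds on class overrepresentation in Theorem 2. We also let each cluster supply several distinct clients with unequal probabilities. The draws are then dependent, and the comparison needs a new sharp inequality for polynomials. That inequality is our main technical contribution.

Section 2 recalls the tools and earlier results. Section 3 defines the schemes and states the comparison. Sections 4 and 5 prove the inequality for pivotal and conditional Poisson sampling. Section 6 gives examples that mark the limits of the result.

## 2. Related Work

### 2.1. Sampling schemes as polynomials

Let $\mathcal H_m$ be the set of homogeneous polynomials of degree $m$ with nonnegative coefficients. A scheme with count vector $N$ has the generating polynomial $f(x)=\mathbb E[x^N]\in\mathcal H_m$, and we call $\nabla f(\mathbf 1)=\mathbb E N$ its *mean*. Products and quotients of vectors are coordinatewise, and $x^\alpha=\prod_i x_i^{\alpha_i}$.

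For homogeneous polynomials of degree $m$, put
$$\langle f,G\rangle=\frac1{m!}f(\partial)G=\sum_\beta\frac{\beta!}{m!}f_\beta G_\beta .$$
This pairing satisfies
$$\langle (u\cdot x)^m,G\rangle=G(u),\qquad \langle f(Ax),G\rangle=\langle f,G(A^{\mathsf T}y)\rangle,\qquad \langle x_t\partial_sf,G\rangle=\langle f,y_s\partial_tG\rangle. \tag{1}$$
The *capacity* of $f\in\mathcal H_m$ is $\operatorname{Cap}_\alpha(f)=\inf_{x>0}f(x)/x^\alpha$. By Jensen's inequality, a generating polynomial with mean $\alpha$ has $\operatorname{Cap}_\alpha(f)=1$.

### 2.2. Lorentzian polynomials

A polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. A nonempty set $J\subseteq\mathbb N^n$ is *M-convex* if it is the set of integer bases of an integral polymatroid (Murota, 2003). We use the following properties of the *Lorentzian* polynomials, a subset of $\mathcal H_m$. The numbering is that of Brändén and Huh (2020).

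- **(L1)** They are closed under limits, nonnegative linear substitutions, derivatives in nonnegative directions, and products (Definition 2.1, Theorem 2.10, Corollaries 2.11 and 2.32).
- **(L2)** The Hessian of a Lorentzian quadratic has at most one positive eigenvalue. If $\sum_j\binom mj a_js^jt^{m-j}$ is Lorentzian, then $(a_j)$ is log-concave. If $G$ is Lorentzian, then $G^{1/m}$ is concave on the nonnegative orthant (Section 2.1 and Theorem 2.30).
- **(L3)** If $J$ is M-convex with coordinate sum $m$, then $G_J(y)=\sum_{\beta\in J}\frac{m!}{\beta!}y^\beta$ is Lorentzian (Theorem 3.10).
- **(L4)** A stable $h\in\mathcal H_k$ is Lorentzian (Proposition 2.2). The operator $h(\partial)$ preserves stability (Lieb and Sokal, 1981), and hence preserves the Lorentzian property (Theorem 3.4).

### 2.3. Earlier comparisons

Comparisons of variances with MD sampling are known for clustered sampling (Fraboni et al., 2021, 2022), conditional Poisson sampling (Qualité, 2008) and pivotal sampling (Chauvet, 2017).

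For probabilities, Hoeffding (1956) settles the case of two classes. His theorem extends to schemes with a stable generating polynomial, such as those in Brändén and Jonasson (2012). Karlin and Rinott (1981) and Bapat (1988) relate non-identical multinomial trials to permanents. For independent draws and equal class weights, the event that all draws fall in different classes is covered by van der Waerden's inequality and its extensions (Friedland, 1982). Kovačević (2026) uses Lorentzian polynomials to show that, among i.i.d. schemes, uniform sampling stochastically maximizes the sampled rank in a transitive matroid. Here the mean is fixed, and the i.i.d. scheme turns out to be the worst.

The closest work is Gurvits (2009). In Remark 3.10 he conjectured a sharp bound on the pairing of two stable polynomials $f,G\in\mathcal H_m$. In the weighted form of Gurvits and Leake (2021a), it says that for every probability vector $p$,
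$$\langle f,G\rangle\ \ge\ p^{mp}\operatorname{Cap}_{mp}(f)\operatorname{Cap}_{mp}(G). \tag{2}$$
His Theorem 3.5 yields (2) when $f$ is a product of linear forms and $G$ is Lorentzian. Together with (L3), this is enough for the case of independent draws below.

For general stable $f$ and $G$, Anari and Oveis Gharan (2017) prove (2) with a loss of $m!e^m/m^m\sim\sqrt{2\pi m}$; see also Straszak and Vishnoi (2017). Those bounds do not give our comparison, because stochastic domination allows no loss and $G_J$ need not be stable. To our knowledge, (2) was not known for the unequal probability schemes of Sections 4 and 5.

## 3. Clustered sampling with and without replacement

### 3.1. Definition and main inequality

A *clustered scheme* is a union, with multiplicity, of independent samples of total size $m$. Each sample is of one of three kinds.

1. **A single draw** from an arbitrary distribution on the clients.
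2. **A pivotal sample** from a cluster, with arbitrary inclusion probabilities (Deville and Tillé, 1998; Srinivasan, 2001). The procedure is recalled in Section 4.
3. **A conditional Poisson sample** from a cluster (Hájek, 1964). A subset $S$ of prescribed size is selected with probability proportional to $\prod_{i\in S}\lambda_i$, for arbitrary weights $\lambda_i>0$. This is the maximum entropy design with its inclusion probabilities.

Clusters may overlap. The schemes of Fraboni et al. (2021) are those that use only single draws.

Fix any partition of the clients into $K$ classes. Let $N_j$ be the number of draws in class $j$, and write $\mathbb EN=m\pi$ with $\pi>0$. For an unbiased scheme, $\pi_j$ is the total weight of class $j$. MD sampling gives $N^{\rm MD}\sim\operatorname{Multinomial}(m,\pi)$.

**Theorem 1.** *The generating polynomial $f$ of $N$ under any clustered scheme satisfies (2) for every Lorentzian $G$ of degree $m$. Consequently, for every M-convex set $J$ of count vectors,*
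$$\mathbb P(N\in J)\ \ge\ \inf_{\theta\in\mathbb R^K}\mathbb E\Big[\mathbf 1_J(N^{\rm MD})\,e^{\theta\cdot(N^{\rm MD}-m\pi)}\Big]. \tag{3}$$
*If $\mathbb E[N^{\rm MD}\mid N^{\rm MD}\in J]=m\pi$, then $\mathbb P(N\in J)\ge\mathbb P(N^{\rm MD}\in J)$.*

We prove (2) in a form that is preserved when schemes are combined. For $f,G\in\mathcal H_m$, define
$$U(f)=\{u\ge0:\ (u\cdot x)^m\ge f(x)\text{ for all }x\ge0\},\qquad \Lambda(f,G)=\inf_{u\in U(f)}G(u).$$
Call $f$ *admissible* if it is stable and $\langle f,G\rangle\ge\Lambda(f,G)$ for every Lorentzian $G$ of degree $m$.

To prove an inequality $\langle f,G\rangle\ge w\Lambda(f,G)$ with $w\ge 0$, we may assume that all coefficients of $G$ are positive. Indeed, for $G\neq0$ the polynomial $G(y+\varepsilon(\sum_i y_i)\mathbf 1)$ is Lorentzian, has positive coefficients, dominates $G$, and tends to $G$.

**Proposition 1.** *For every probability vector $p$, we have $\Lambda(f,G)\ge p^{mp}\operatorname{Cap}_{mp}(f)\operatorname{Cap}_{mp}(G)$. In particular, admissible polynomials satisfy (2).*

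*Proof.* Let $u\in U(f)$. By continuity of $G$ we may assume $u>0$. Taking $x=p/u$ gives $1\ge f(p/u)\ge\operatorname{Cap}_{mp}(f)(p/u)^{mp}$. Multiply this by $G(u)\ge\operatorname{Cap}_{mp}(G)u^{mp}$. ∎

**Proposition 2.**

*(a) Nonzero linear forms with nonnegative coefficients are admissible.*

*(b) Let $w\ge0$ and let $A$ be a nonnegative matrix. If $\langle f,G\rangle\ge w\Lambda(f,G)$ for all Lorentzian $G$, the same holds with $f(Ax)$ in place of $f$. In particular, a nonzero $f(Ax)$ is admissible whenever $f$ is.*

*(c) Products of admissible polynomials are admissible.*

The proof, which adapts Gurvits's argument, is in Appendix A.

*Proof of Theorem 1.* The three kinds of samples have admissible generating polynomials, by Proposition 2(a) and Theorems 3 and 4 below. An independent union multiplies these polynomials, and passing from clients to classes identifies variables. Hence $f$ is admissible and satisfies (2).

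Apply (2) with $G=G_J$ and $p=\pi$. We have $\langle f,G_J\rangle=\mathbb P(N\in J)$ and $\operatorname{Cap}_{m\pi}(f)=1$. Substituting $y=\pi e^\theta$ shows that $\pi^{m\pi}\operatorname{Cap}_{m\pi}(G_J)$ is the right side of (3). Under the condition on the conditional mean, Jensen's inequality places the infimum at $\theta=0$. ∎

### 3.2. Improvements in representativity

For an integer $c\ge1$, let $O_c(N)=\sum_j(N_j-c)_+$ be the number of draws in excess of a quota of $c$ per class.

**Theorem 2.** *Suppose that $\pi_j=1/K$ for all $j$. For every clustered scheme and all nonnegative integers $t_1,t_2,\dots$,*
$$\mathbb P\big(O_c(N)\le t_c\text{ for all }c\big)\ \ge\ \mathbb P\big(O_c(N^{\rm MD})\le t_c\text{ for all }c\big). \tag{4}$$

*Proof.* We have $O_c(\beta)=\max_{A\subseteq[K]}\big(\sum_{j\in A}\beta_j-c|A|\big)$. The event therefore corresponds to the set $J$ of count vectors with $\sum_{j\in A}\beta_j\le\varphi(|A|)$ for all $A$, where
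$$\varphi(0)=0,\qquad\varphi(k)=\min\Big(m,\ \min_{c\ge1}(ck+t_c)\Big)\quad(k\ge1).$$
The function $\varphi$ is integer valued, nondecreasing and concave, so $A\mapsto\varphi(|A|)$ is a polymatroid rank function. Thus $J$ is empty or M-convex. In the second case, $J$ is invariant under permutations of the classes, so $\mathbb E[N^{\rm MD}\mid N^{\rm MD}\in J]=m\pi$. Theorem 1 applies. ∎

Taking $t_c=O_c(\mu)$ gives $\mathbb P(N\preceq\mu)\ge\mathbb P(N^{\rm MD}\preceq\mu)$ for every count vector $\mu$, where $\preceq$ denotes majorization. Other choices give the following comparisons.

| Statistic | Expression through $O_c$ | Compared with MD sampling |
|---|---|---|
| Number of represented classes | $m-O_1$ | stochastically larger |
| Smallest class count | at least $c$ iff $O_c\le m-Kc$ | stochastically larger |
| Largest class count | at most $c$ iff $O_c=0$ | stochastically smaller |
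| $\ell_1$ error of the class weights $N/m$, when $K$ divides $m$ | $2O_{m/K}/m$ | stochastically smaller |

These conclusions hold for every partition into classes of equal weight, so the server need not know the classes. They also hold conditionally on earlier rounds, and so cover clusters computed from past model updates.

If the schemes of successive rounds are fixed in advance, their independent union is again a clustered scheme. The number of rounds needed to draw every class $c$ times is then stochastically smaller than under MD sampling.

## 4. Clustered sampling with pivotal draws

Pivotal sampling starts from inclusion probabilities $\alpha_i\in[0,1]$ with an integer sum. Clients with probability $0$ or $1$ are settled immediately. The others meet in pairs, along a tournament fixed in advance. When clients $1$ and $2$ meet, there are two cases.

- If $\alpha_1+\alpha_2\le1$, one of them continues with inclusion probability $\alpha_1+\alpha_2$ and the other is discarded. Client $i$ continues with probability $c_i=\alpha_i/(\alpha_1+\alpha_2)$.
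- Otherwise, one is selected and the other continues with inclusion probability $\alpha_1+\alpha_2-1$. Client $i$ is selected with probability $c_i=(1-\alpha_{3-i})/(2-\alpha_1-\alpha_2)$.

**Theorem 3.** *The generating polynomial $f$ of a pivotal sample is admissible.*

*Proof.* We induct on the number of unsettled clients. With none, $f$ is a monomial and Proposition 2 applies.

Otherwise, consider the first meeting. Let $\tilde f=x_0f_1+f_0$ be the polynomial of the remaining tournament, where $x_0$ stands for the continuing client. It is admissible by induction. Put $\ell=c_1x_1+c_2x_2$. In the first case, $f$ is obtained by substituting $x_0=\ell$, and Proposition 2(b) applies.

In the second case,
$$f=x_1x_2f_1+\ell f_0=\ell\cdot\tilde f\big|_{x_0=x_1x_2/\ell}.$$
This polynomial is stable, because $x_1x_2/\ell=(c_1/x_2+c_2/x_1)^{-1}$ lies in the upper half-plane when $x_1$ and $x_2$ do.

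Let $G$ be Lorentzian with positive coefficients. For $u,v\in\mathbb R^2$, define
$$B(u,v)=\big\langle(u_1x_1+u_2x_2)(v_1x_1+v_2x_2)f_1,\ G\big\rangle .$$
The polynomial $f_1=\partial_0\tilde f$ is nonzero and stable. By (L4) and (L2), $B$ has at most one positive eigenvalue. Set $z_1=B(c,(1,0))$, $z_2=B(c,(0,1))$ and $v=(z_2,-z_1)$. Since $B(c,c)>0$ and $B(c,v)=0$, we have $B(v,v)\le0$.

Now put $\ell'=(c_2z_2^2x_1+c_1z_1^2x_2)/(c\cdot z)^2$ and $f'=\ell\cdot\tilde f|_{x_0=\ell'}$. Proposition 2 shows that $f'$ is admissible. Expanding $\ell\ell'$ gives
$$f'=f+\frac{c_1c_2}{(c\cdot z)^2}\,(z_2x_1-z_1x_2)^2f_1 .$$
Thus $f'\ge f$ on the nonnegative orthant, so $U(f')\subseteq U(f)$. On the other hand, $B(v,v)\le0$ gives $\langle f',G\rangle\le\langle f,G\rangle$. Therefore
$$\langle f,G\rangle\ge\langle f',G\rangle\ge\Lambda(f',G)\ge\Lambda(f,G).\qquad∎$$

Replacing $f$ by a product is reminiscent of the productization of Gurvits and Leake (2021b). Their construction matches the value of $f$ at a point, while this one controls its pairing with $G$.

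## 5. Clustered sampling with conditional Poisson draws

Let $e_m$ be the elementary symmetric polynomial of degree $m$. A conditional Poisson sample of size $m$ has the generating polynomial $f_\lambda(x)=e_m(\lambda x)/e_m(\lambda)$.

For $0<m<n$, the map from the weights $\lambda$, taken up to scale, to the mean of $f_\lambda$ is a homeomorphism onto $\{\alpha\in(0,1)^n:\sum_i\alpha_i=m\}$. This is the usual mean parametrization of an exponential family (see Chen et al., 1994).

**Theorem 4.** *For $1\le m\le n$, the polynomial $e_m(x_1,\dots,x_n)$ is admissible. Hence so is every $f_\lambda$.*

Like Egorychev and Falikman, we study a minimizer, and Step 3 is an analogue of an inequality of London (1971). The new argument is Step 4. It assigns a sign to one quantity for each pair of clients, and these quantities sum to zero because the sample size is fixed.

*Proof.* Stability of $e_m$ is classical. We induct on $n$. Proposition 2 covers $m=1$ and $m=n$, so let $2\le m<n$.

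Call $(f,G)$ a *matched pair* if $f=f_\lambda$ has mean $\alpha=mp$ and $G(y)=g(y/p)$, where $g$ is a Lorentzian generating polynomial with the same mean $\alpha$. For such a pair,
$$p^\alpha\operatorname{Cap}_\alpha(G)=1,\qquad \langle f,G\rangle=\frac1{m!}\sum_{|S|=m}\frac{f_S\,g_S}{\prod_{i\in S}p_i}, \tag{5}$$
where $f_S$ and $g_S$ are the coefficients of $\prod_{i\in S}x_i$. Let $w$ be the infimum of $\langle f,G\rangle$ over all matched pairs.

**Step 1: $\langle e_m,G\rangle\ge w\Lambda(e_m,G)$ for every Lorentzian $G$.**

We may assume that $G$ has positive coefficients. The map $u\mapsto\nabla e_m(\nabla G(u))$, normalized to have sum one, sends the probability simplex continuously into its relative interior. By Brouwer's theorem it has a fixed point. After rescaling, we obtain positive vectors with
$$u=\nabla\big(e_m^{1/m}\big)(\lambda),\qquad\lambda=\frac{\nabla G(u)}{mG(u)} .$$
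Concavity and homogeneity of $e_m^{1/m}$ give $u\in U(e_m)$.

Put $p=\lambda u$. Euler's identity for $G$ gives $\sum_ip_i=1$, and Euler's identity for $e_m^{1/m}$ then gives $e_m(\lambda)=1$. Both $f_\lambda$ and $g(y)=G(uy)/G(u)$ have mean $mp$, so they define a matched pair. By (1), its value is $\langle e_m,G\rangle/G(u)$. Hence $\langle e_m,G\rangle\ge wG(u)\ge w\Lambda(e_m,G)$.

It remains to show that $w\ge1$. Suppose that $w<1$.

**Step 2: the infimum is attained and is positive.**

Take a minimizing sequence of matched pairs. Along a subsequence, the generating polynomials converge to $f$ and $g$, with a common mean $\alpha=mp\in[0,1]^n$. Let $I=\{i:\alpha_i=1\}$ and $M=\{i:0<\alpha_i<1\}$.

Along the sequence, the conditional Poisson sample $S$ satisfies $I\subseteq S\subseteq I\cup M$ with probability tending to one. Given this event, $S\cap M$ is a conditional Poisson sample whose mean tends to $(\alpha_i)_{i\in M}$. By the homeomorphism above, $f$ is $\prod_{i\in I}x_i$ times a conditional Poisson polynomial on $M$. The second factor is $1$ if $M$ is empty.

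If $|M|<n$, then $f$ is admissible by induction and Proposition 2. Both $f$ and $g$ involve only the variables in $I\cup M$. Keeping only the terms $S\subseteq I\cup M$ in (5), passing to the limit and applying Proposition 1 in these variables gives
$$w\ge\langle f,g(y/p)\rangle\ge1,$$
a contradiction. Hence $M=[n]$, and the limit is a matched pair $(f,G)$ of value $w$.

The polynomial $g(y)\big(\sum_i(1-\alpha_i)y_i/(n-m)\big)^{n-m}$ is a Lorentzian generating polynomial with mean $\mathbf 1$. Since $x_1\cdots x_n$ is admissible, (2) shows that its coefficient of $y_1\cdots y_n$ is positive. So some $g_S$ is positive, and $w>0$ by (5).

**Step 3: first-order conditions.**

Let $(f,G)$ be any matched pair of value $w$, with $f=f_\lambda$ of mean $\alpha=mp$. On real homogeneous polynomials of degree $m$, define the linear functional
$$D(q)=\langle q,G\rangle-w\,q(\mathbf 1).$$
Note that $D(f)=0$.

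*Claim.* Let $\hat f$ be a generating polynomial with mean $\alpha$ and $D(\hat f)=0$, in which all squarefree monomials of degree $m$ occur. Suppose that for all small $\varepsilon>0$ there is a nonnegative matrix $A_\varepsilon$ with $f(A_\varepsilon x)=\hat f+\varepsilon q$. Then $D(q)\ge0$.

Indeed, Step 1, Propositions 1 and 2(b), and (5) give
$$w+\varepsilon\langle q,G\rangle\ \ge\ w\operatorname{Cap}_\alpha(\hat f+\varepsilon q).$$
This capacity is the infimum over $\theta\perp\mathbf 1$ of the convex function $(\hat f+\varepsilon q)(e^\theta)\,e^{-\alpha\cdot\theta}$. Its gradient at $0$ is $O(\varepsilon)$. Its Hessian is uniformly positive definite near $0$, because the squarefree exponents affinely span the hyperplane $\sum_i\beta_i=m$. The capacity is therefore $1+\varepsilon q(\mathbf 1)-O(\varepsilon^2)$, and the claim follows.

Apply the claim with $\hat f=f$ to the substitutions $x_s\mapsto x_s+\varepsilon x_t$ and $x_s\mapsto(1\pm\varepsilon)x_s$. Since $f$ is affine in $x_s$, we get
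$$D(x_t\partial_sf)\ge0,\qquad D(x_s\partial_sf)=0\qquad\text{for all }s,t. \tag{6}$$

**Step 4: all the inequalities in (6) are equalities.**

Fix $s\ne t$, and put $h=\partial_s\partial_tf$ and $\tau=\lambda_s/\lambda_t$. We can write
$$f=x_sx_th+(\lambda_sx_s+\lambda_tx_t)f_1+f_0,$$
where $h,f_1,f_0$ do not involve $x_s$ or $x_t$. It follows that $\partial_sf-\tau\partial_tf=(x_t-\tau x_s)h$. Define
$$\delta_{st}=D(x_sx_th),\qquad a_s=D(x_s^2h),\qquad a_t=D(x_t^2h),\qquad b=w\,h(\mathbf 1)>0.$$
By (6) and the symmetric identity with $s$ and $t$ exchanged,
$$a_t-\tau\delta_{st}=D(x_t\partial_sf)\ge0,\qquad a_s-\tau^{-1}\delta_{st}=D(x_s\partial_tf)\ge0. \tag{7}$$
The polynomial $h$ is stable, so $h(\partial)G$ is a Lorentzian quadratic. The $\{s,t\}$ principal minor of its Hessian is therefore nonpositive:
$$(b+a_s)(b+a_t)\le(b+\delta_{st})^2. \tag{8}$$

We show that $\delta_{st}\le0$. Suppose that $\delta_{st}>0$. By (7), the left side of (8) is at least
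$$(b+\tau^{-1}\delta_{st})(b+\tau\delta_{st})=(b+\delta_{st})^2+b\,\delta_{st}\,(\tau+\tau^{-1}-2).$$
This forces $\tau=1$ and $a_s=a_t=\delta_{st}$. Now substitute
$$x_s\mapsto\tfrac{1+\sqrt\varepsilon}2(x_s+x_t),\qquad x_t\mapsto\tfrac{1-\sqrt\varepsilon}2(x_s+x_t).$$
Since $\lambda_s=\lambda_t$, this turns $f$ into $\hat f+\varepsilon q$, where
$$\hat f=f+\tfrac14(x_s-x_t)^2h,\qquad q=-\tfrac14(x_s+x_t)^2h.$$
The polynomial $\hat f$ is a generating polynomial with mean $\alpha$ and contains all squarefree monomials. Moreover, $D(\hat f)=(a_s+a_t-2\delta_{st})/4=0$. The claim gives $0\le D(q)=-\delta_{st}$, a contradiction.

Since $f$ is multiaffine and homogeneous, Euler's identity gives
$$\sum_{s\ne t}\delta_{st}=m(m-1)D(f)=0.$$
Every $\delta_{st}$ therefore vanishes. Then (7) gives $a_s,a_t\ge0$, and (8) gives $a_s=a_t=0$. Returning to (6) and (7), we obtain
$$\langle x_t\partial_sf,G\rangle=w\alpha_s\qquad\text{for all }s,t. \tag{9}$$

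**Step 5: resampling.**

Take a sample generated by $g$, delete one of its $m$ draws uniformly at random, and add an independent draw from $p$. The new generating polynomial is $g^+=\frac1m(p\cdot y)\sum_t\partial_tg$. It has mean $\alpha$ and is Lorentzian by (L1). Put
$$G^+(y)=g^+(y/p)=\frac1m\sum_{s,t}p_t\,y_s\partial_tG(y).$$
By (1) and (9), $\langle f,G^+\rangle=\frac1m\sum_{s,t}p_t\,w\alpha_s=w$. So $(f,G^+)$ is again a matched pair of value $w$, and Steps 3 and 4 apply to it.

Iterating, every original draw is eventually replaced with probability one. The iterates of $g$ thus converge to $(p\cdot y)^m$, and those of $G$ converge to $(\sum_iy_i)^m$. Hence
$$w=\Big\langle f,\big(\textstyle\sum_iy_i\big)^m\Big\rangle=f(\mathbf 1)=1,$$
contradicting $w<1$. ∎

Since the pairing is symmetric, we may also use $G$ to describe the scheme. This gives a comparison for the squared error of the class counts that holds for every strongly Rayleigh scheme of fixed size, including projection determinantal sampling.

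**Corollary 5.** *Let $N$ have any Lorentzian generating polynomial of degree $m$, with $\mathbb EN_j=m/K$ for all $j$. Put $Q(N)=\sum_j(N_j-m/K)^2$. Then for every $s\ge0$,*
$$\mathbb E\,e^{-sQ(N)}\ \ge\ \mathbb E\,e^{-sQ(N^{\rm MD})}.$$

*Proof.* By a theorem of Laguerre, $(e^{-sk^2})_{k\ge0}$ is a multiplier sequence (see Pólya and Schur, 1914). Hence
$$H_L(x)=\sum_k\binom Lk e^{-sk^2}(x/L)^k=\prod_{l=1}^L(1+\rho_lx)\qquad\text{with all }\rho_l>0.$$
For $L\ge m$, the degree $m$ part $f_L$ of $m!\prod_jH_L(x_j)$ is $m!\,e_m\big((\rho_lx_j)_{l,j}\big)$. It is admissible by Theorem 4 and Proposition 2(b). It is also symmetric, so its capacity at $(m/K)\mathbf 1$ is $f_L(\mathbf 1)$.

With $G$ the generating polynomial of $N$, inequality (2) reads $\langle f_L,G\rangle\ge K^{-m}f_L(\mathbf 1)$. Letting $L\to\infty$ gives
$$\mathbb E\,e^{-s\sum_jN_j^2}\ge\mathbb E\,e^{-s\sum_j(N_j^{\rm MD})^2}.$$
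Finally, $Q(N)=\sum_jN_j^2-m^2/K$. ∎

## 6. Examples

**The digit experiment.** In the first experiment of Fraboni et al. (2021), $m=K=10$. By Theorem 2, every unbiased clustered scheme represents at least six digits with probability at least $0.853$, and at least seven with probability at least $0.508$. These are the MD probabilities, rounded down.

**Variances do not suffice.** Let $m=K=3$, and draw the three class labels uniformly from $\mathbb Z/3\mathbb Z$ subject to their sum being $1$. The draws are pairwise independent, so all means and covariances agree with those of MD sampling. Yet the three classes never appear together.

**Equal class weights are needed in Theorem 2.** Let $m=3$ and $\pi=(2/3,1/6,1/6)$. Take two draws from the first class and one draw uniformly from the other two. All three classes appear with probability $0$, against $1/9$ under MD sampling. Inequality (3) still holds for unequal weights.

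**There is no coupling in the majorization order.** One might hope to explain (4) by a coupling with $N\preceq N^{\rm MD}$ almost surely. Let $K=3$ and $m=3a$. Take $a$ draws from the third class, and $2a$ independent uniform draws from the first two. Let $E$ be the set of count vectors that majorize $(2a,a,0)$. Then $\mathbb P(N\in E)=2\cdot4^{-a}$, whereas
$$\mathbb P(N^{\rm MD}\in E)\le\frac6{27^a}\sum_{j\le a}\binom{3a}j\le\frac{12}{27^a}\binom{3a}a\le\frac{6\cdot4^{-a}}{\sqrt a}.$$
The second inequality holds because consecutive terms grow by a factor of at least $2$. The third uses Stirling's bound $\binom{3a}a\le\sqrt{3/(4\pi a)}\,(27/4)^a$.

The ratio of the two probabilities is at least $\sqrt a/3$, so no such coupling exists for $a\ge10$. The complement of $E$ is the union of $\{\max_jN_j<2a\}$ and $\{\min_jN_j\ge1\}$. The comparison thus holds for intersections of the events in Theorem 2, but can fail for a union of two of them.

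## 7. Discussion and conclusion

When hidden classes have equal weight, no unbiased clustering can lower the probability of meeting a coverage or quota requirement of the form (4) below its MD value. This holds for independent draws, for pivotal and conditional Poisson sampling with arbitrary inclusion probabilities, and for any independent combination of them. The guarantee concerns the composition of the cohort and does not by itself give a convergence rate for FL.

We have proved (2) for these schemes against all Lorentzian polynomials, but not for an arbitrary stable $f$. If every stable polynomial in $\mathcal H_m$ is admissible, then Gurvits's conjecture holds in full, and Theorem 2 extends to every strongly Rayleigh scheme of fixed size.

## Appendix A. Proof of Proposition 2

**(a)** If $f=u\cdot x$, then $f$ is stable, $u\in U(f)$, and $\langle f,G\rangle=G(u)$.

**(b)** The polynomial $G(A^{\mathsf T}y)$ is Lorentzian, and $u\in U(f)$ implies $A^{\mathsf T}u\in U(f(Ax))$. By (1),
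$$\langle f(Ax),G\rangle\ge w\inf_{u\in U(f)}G(A^{\mathsf T}u)\ge w\Lambda(f(Ax),G).$$
A nonnegative linear substitution in a stable polynomial gives a stable polynomial or zero.

**(c)** Let $f_1$ and $f_2$ be admissible, of positive degrees $k$ and $m-k$. Their product is stable. Let $G$ be Lorentzian with positive coefficients.

By (L4) and (L1), both $f_2(\partial)G$ and $(u\cdot\partial)^kG$ are Lorentzian, for any $u\ge0$. Applying the admissibility of $f_1$ to the first and that of $f_2$ to the second gives
$$\langle f_1f_2,G\rangle\ \ge\ \inf_{u\in U(f_1)}\big\langle(u\cdot x)^kf_2,G\big\rangle\ \ge\ \inf_{u\in U(f_1),\,v\in U(f_2)}\big\langle(u\cdot x)^k(v\cdot x)^{m-k},G\big\rangle .$$

Fix such $u$ and $v$, which are nonzero, and put $a_j=\langle(u\cdot x)^j(v\cdot x)^{m-j},G\rangle>0$. Since $G(su+tv)=\sum_j\binom mja_js^jt^{m-j}$, the sequence $(a_j)$ is log-concave. Hence $a_j\le a_k\rho^{\,j-k}$ for all $j$, where $\rho=a_k/a_{k-1}$. Put $r=k/m$ and
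$$z=r\rho^{\,r-1}u+(1-r)\rho^{\,r}v.$$
For $x\ge0$, the weighted arithmetic–geometric mean inequality gives
$$(z\cdot x)^m\ge(u\cdot x)^k(v\cdot x)^{m-k}\ge f_1(x)f_2(x).$$
So $z\in U(f_1f_2)$, and
$$\Lambda(f_1f_2,G)\le G(z)=\sum_j\binom mjr^j(1-r)^{m-j}\rho^{\,k-j}a_j\le a_k .$$
Taking the infimum over $u$ and $v$ completes the proof. ∎
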